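# When Chance-Level Discriminability Rules Out Signal: Exact Conditions under Additive Noise

Claude

*Autonomous unpublished manuscript*

## Contents

- I Introduction
- II Related Work
- III Results
  - III.A Theory
  - III.B Examples
  - III.C Processing Applications
- IV Discussion
- V Appendix
- A Bibliography

## I Introduction

A reference data set is processed long before anyone knows which questions it will be used to answer. Wang et al. [1] proposed to guide the processing by discriminability, the probability that a measurement is closer to a retest of the same subject than to a measurement of another subject. Data without subject specific information have discriminability 1/2. Their Lemma 3 asserts the converse, and it underlies their one sample test. Its proof treats additive noise, Euclidean distance and a spherically distributed signal.

Differences between subjects are rarely spherical, and Euclidean distance is only one of the available choices. Two questions follow. How far can the assumption on the signal be weakened? Can another metric, or another processing step, make up for its failure? We answer both for independent additive noise. Call a metric *faithful* for a signal if discriminability differs from 1/2 for every noise distribution and every positive signal strength. Let $V$ be the difference between the signals of two independent subjects.

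We first show that a norm is faithful exactly when all extreme points of its dual unit ball project $V$ to the same distribution. More precisely, the largest amount by which noise can push discriminability below 1/2 lies between $\alpha/27$ and $\alpha/2$, where $\alpha$ is the largest Kolmogorov distance between two such projections. This holds in every dimension and without moment assumptions. For Euclidean distance, Lemma 3 of [1] therefore extends to spherical $V$ and to no other signal. For $\ell_p$ distance with $1<p<2$ in dimension at least three, it holds for no signal at all.

We then go beyond norms. Consider a signal in dimension at least two with finite, nonsingular covariance, and a smooth metric satisfying the regularity conditions of Section III.A.4. We prove that the metric is faithful exactly when $V$ is elliptical and the metric is an increasing function of the signal's Mahalanobis distance. Some signals have no faithful metric even among all continuous metrics that are bi-Lipschitz to Euclidean distance on some ball.

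Finally, for every unfaithful norm we construct measurements that predict a given binary phenotype almost as well as the true signal does, yet whose one sample p-value tends to one. Averaging discriminability over one-dimensional projections removes this failure.

## II Related Work

We know of no earlier necessary condition for faithfulness. The following work is closest to ours.

- Lemma 3 of [1] gives the Euclidean sufficient condition, by integrating over spheres. We borrow from its proof the exchange of two noise terms. Bridgeford et al. [2] develop the framework for connectomics and genomics.

- Z. Wang et al. [3] show that discriminability is an increasing function of the intraclass correlation in the univariate Gaussian model. They approximate it in the multivariate Gaussian model and study its permutation test by simulation. Our noise distribution is arbitrary.

- Distance components [4] and distance covariance average distances instead of comparing them. Distance covariance detects every dependence in spaces of strong negative type, given finite first moments [5]. That condition concerns only the metric, whereas ours ties the metric to the signal.

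- Distribution-free inequalities for distances between independent copies include the 123 theorem of Alon and Yuster [6]. Bellec and Fritz [7] give general methods for optimizing over i.i.d. distributions. Here the signal distribution is fixed and only the noise is optimized.

- Random vectors whose characteristic function depends only on a norm were studied by Eaton [8], and their existence is tied to a problem of Schoenberg; see Koldobsky [9]. We use a nonexistence theorem due independently to Lisitsky and Zastavnyi [9, 10].

- Projection averaging, with its closed form in terms of angles, is used by Escanciano [11] and by Kim, Balakrishnan and Wasserman [12]. Section III.C.3 applies their device.

## III Results

### III.A Theory

#### III.A.1 Faithful metrics

Let $v,v'$ be independent copies of a non-constant random vector in $\mathbb R^d$, the *signal*, and put $V=v-v'$. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent draws from a noise distribution $\nu$, independent of the signals. For a signal strength $\lambda\ge0$, the test, the retest and the other subject's measurement are

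$$x_1=\lambda v+\epsilon_1,\qquad x_2=\lambda v+\epsilon_2,\qquad x_3=\lambda v'+\epsilon_3 .$$

All metrics $\delta$ below are continuous on $\mathbb R^d\times\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. Let $H(t)$ equal $1$, $1/2$ or $0$ according as $t$ is positive, zero or negative. Discriminability is

$$D(\lambda,\nu)=\mathbb E\,H(\Delta),\qquad \Delta=\delta(x_1,x_3)-\delta(x_1,x_2). \tag{1}$$

This is the definition of [1] whenever ties have probability zero, for instance when $\delta$ comes from a norm and $\nu$ has a density. By exchangeability, $D(0,\nu)=1/2$.

**Definition.** The metric $\delta$ is *faithful* for $v$ if $D(\lambda,\nu)\ne1/2$ for all $\lambda>0$ and all $\nu$.

A measurement is independent of its signal exactly when $\lambda=0$. Faithfulness is thus the conclusion of Lemma 3 of [1], namely that $D=1/2$ implies independence.

**Lemma 1.** *If $\lambda>0$ and $D(\lambda,\nu)<1/2$, then some mixture of $\nu$ with a Gaussian distribution has discriminability exactly $1/2$. Hence $\delta$ is faithful if and only if $D(\lambda,\nu)>1/2$ for all $\lambda>0$ and all $\nu$.*

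#### III.A.2 Anisotropy controls worst-case discriminability

Suppose that $\delta(x,y)=\|x-y\|$ for a norm with dual norm $\|\cdot\|_*$ and dual unit ball $B^*$. Define the *anisotropy* of the signal by

$$\alpha=\sup_{\theta,\theta'}\ \sup_{s\in\mathbb R}\ \big|\mathbb P(\langle\theta,V\rangle>s)-\mathbb P(\langle\theta',V\rangle>s)\big|, \tag{2}$$

where $\theta,\theta'$ range over the extreme points of $B^*$. Since $V$ and $-V$ have the same law, $\alpha=0$ when $d=1$.

**Theorem 1.** *For every norm on $\mathbb R^d$, every signal and every $\lambda>0$,*

$$\frac12-\frac\alpha2\ \le\ \inf_\nu D(\lambda,\nu)\ \le\ \frac12-\frac\alpha{27}.$$

*The upper bound holds even when $\nu$ is restricted to mixtures of at most three Gaussians. The norm is faithful if and only if $\alpha=0$.*

Call a norm *smooth* if it is differentiable away from the origin.

**Corollary 2.** *Let $d\ge2$.*

1. *A smooth norm is faithful if and only if $\mathbb E e^{i\langle\xi,V\rangle}$ is a function of $\|\xi\|_*$. In particular, Euclidean distance is faithful if and only if $V$ is spherically symmetric.*
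2. *If $v$ has finite covariance $\Sigma$, a smooth norm is faithful if and only if $\Sigma$ is nonsingular, the norm is a multiple of $|\Sigma^{-1/2}\cdot|$, and $\Sigma^{-1/2}V$ is spherically symmetric.*
3. *For $1<p<2$ and $d\ge3$, the $\ell_p$ norm is faithful for no signal. For $2<p<\infty$, it is faithful when $v$ has i.i.d. symmetric stable coordinates of index $p/(p-1)$.*
4. *The $\ell_1$ norm is faithful if and only if all sums $\pm V_1\pm\dots\pm V_d$ have the same law, as they do when $v$ has independent coordinates. The $\ell_\infty$ norm is faithful if and only if $V_1,\dots,V_d$ have the same law.*

#### III.A.3 Three-needle noise

All our negative results come from one construction. The noise is concentrated near three thin segments, placed at the corners of an isosceles triangle. Their directions are chosen so that movement along them does not change, to first order, the difference between the two equal sides. Comparisons between these sides are then decided by the signal, and all other comparisons average to 1/2.

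We say that $\delta$ has a *tangent norm* $N$ at $c$ if $N$ is a norm and

$$\delta(c+u,c+w)=N(u-w)+o(|u|+|w|).$$

Where $\delta$ is differentiable, write $a(x,y)=\nabla_x\delta(x,y)$ and $b(x,y)=\nabla_y\delta(x,y)$. Three distinct points $c_0,c_1,c_2$ form an *admissible triangle* if

- $\delta(c_0,c_1)=\delta(c_0,c_2)\ne\delta(c_1,c_2)$;
- $\delta$ has a tangent norm at each $c_i$;
- for $i\ne j$, $\delta$ is differentiable at $(c_i,c_j)$ and $b(c_i,c_j)\ne0$.

For such a triangle, put $b_j=b(c_0,c_j)$ and $e=a(c_0,c_2)-a(c_0,c_1)$, and define

$$Z=\langle b_2,v'\rangle-\langle b_1,v\rangle+\langle e,v\rangle,\qquad Z'=\langle b_2,v'\rangle-\langle b_1,v\rangle+\langle e,v'\rangle. \tag{3}$$

Let $d\ge2$ and $s\in\mathbb R$. Choose Euclidean unit vectors $w_0\perp e$, $w_1\perp b_1$ and $w_2\perp b_2$. Choose $q_1$ with $\langle b_1,q_1\rangle=s$, and set $q_0=q_2=0$. Let $\nu_{\lambda,L}$ be the law of

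$$\epsilon=c_I+\lambda\zeta,\qquad \zeta=q_I+LUw_I+G/L. \tag{4}$$

Here $I$ is uniform on $\{0,1,2\}$, $U$ is any real random variable, $G$ is a standard Gaussian vector, and the three are independent. For independent copies of $U$, let $\tau=\mathbb P(|U_1-U_2|=|U_1-U_3|)$.

**Lemma 2.** *For an admissible triangle and any $s$ that is not an atom of $Z$ or $Z'$,*

$$\limsup_{L\to\infty}\ \lim_{\lambda\downarrow0}D(\lambda,\nu_{\lambda,L})\ \le\ \frac12+\frac{\mathbb P(Z>s)-\mathbb P(Z'>s)}{27}+\frac{\tau}{18}.$$

If $U$ is standard Gaussian, then $\tau=0$ and $\nu_{\lambda,L}$ is a mixture of three Gaussians.

#### III.A.4 Regular faithful metrics are functions of norms

Call a metric *regular* if it satisfies the following conditions.

- **(R1)** It has a tangent norm at every point.
- **(R2)** It is $C^2$ off the diagonal, and $b(x,y)\neq0$ for $x\ne y$.
- **(R3)** For each $y$, we have $\langle b(x,y),y-x\rangle>0$ for all $x\ne y$ sufficiently near $y$.

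Examples include norms that are $C^2$ away from the origin, and Euclidean distance computed after a $C^2$ diffeomorphism. We do not assume translation invariance or homogeneity.

**Theorem 3.** *Let $d\ge2$. Suppose that $\mathbb E|v|<\infty$ and that $v$ is not supported on an affine hyperplane. A regular metric is faithful for $v$ if and only if*

$$\delta(x,y)=f(\|x-y\|),$$

*where $f$ is strictly increasing and $\|\cdot\|$ is a smooth norm such that $\mathbb Ee^{i\langle\xi,V\rangle}$ is a function of $\|\xi\|_*$.*

*If $v$ also has finite covariance $\Sigma$, this holds if and only if $\Sigma^{-1/2}V$ is spherically symmetric and $\delta(x,y)$ is a strictly increasing function of $|\Sigma^{-1/2}(x-y)|$.*

The proof lets the base of the triangle shrink to a point. Lemma 2 then gives a differential equation for the normals to the spheres of $\delta$, and the characteristic curves of that equation are straight lines.

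#### III.A.5 Which signals have a faithful metric

Corollary 2 shows that non-smooth norms can be faithful when smooth ones are not. The next theorem identifies every signal that can be helped in this way. It needs no moment assumption.

**Theorem 4.** *For any signal, the following are equivalent.*

1. *Some faithful metric is bi-Lipschitz equivalent to Euclidean distance on some ball.*
2. *Some norm is faithful.*
3. *There is a basis $\theta_1,\dots,\theta_d$ of $\mathbb R^d$ such that all $\langle\theta_i,V\rangle$ have the same law.*

### III.B Examples

#### III.B.1 Gaussian signals

Let $v$ be Gaussian with nonsingular covariance, and let $\kappa>1$ be the ratio of its largest to its smallest principal standard deviation. For Euclidean distance, $\alpha$ is the Kolmogorov distance between centered Gaussians with standard deviations $1$ and $\kappa$. Evaluating it where the densities cross gives

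$$\alpha=\Phi(\kappa t)-\Phi(t),\qquad t=\sqrt{\frac{2\log\kappa}{\kappa^2-1}},$$

where $\Phi$ is the standard Gaussian distribution function. Any inequality between principal variances thus destroys faithfulness. For $\kappa=2$, we have $\alpha\approx0.161$, and the worst-case discriminability lies between $0.419$ and $0.495$. In contrast, $\ell_1$ distance in principal coordinates is faithful whatever the variances are.

#### III.B.2 Three types of subjects

Let $v$ equal $(0,0)$, $(1,0)$ or $(0,1)$ with probabilities $1/7$, $2/7$ and $4/7$. For $\theta=(s,t)$, the variable $|\langle\theta,V\rangle|$ takes the values $|s|$, $|t|$ and $|s-t|$ with weights $4/49$, $8/49$ and $16/49$, and is otherwise zero.

These weights have distinct subset sums. The law therefore determines all three values, and hence determines $\theta$ up to sign. By Theorem 4, no metric that is bi-Lipschitz to Euclidean distance on some ball is faithful for this population.

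### III.C Processing Applications

#### III.C.1 Nonlinear pipelines

Suppose that measurements pass through a pipeline $g$ before Euclidean distances are computed.

**Corollary 5.** *Let $d$ and $v$ be as in Theorem 3, and let $g$ be a $C^2$ diffeomorphism from $\mathbb R^d$ onto an open subset of $\mathbb R^d$. The metric $|g(x)-g(y)|$ is faithful if and only if $g(x)=Ax+g_0$ for a matrix $A$ such that $AV$ is spherically symmetric.*

#### III.C.2 Low discriminability with nearly optimal prediction

Let $Y\in\{0,1\}$ be a phenotype, with the noise independent of $(v,Y)$. Write $\operatorname{err}(x)$ for the Bayes error of predicting $Y$ from $x$.

Suppose that $n$ subjects are each measured the same fixed number of times, at least twice. The estimator $\hat D$ of [1] averages $H(\Delta)$ over all triples made of two measurements of one subject and one measurement of another. The one sample p-value is the conditional probability that permuting the subject labels uniformly within each trial gives an estimate at least as large as $\hat D$.

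**Theorem 6.** *Fix a norm and a pair $(v,Y)$ with $\alpha>0$. Let $\eta>0$ and $1/2-\alpha/27<D_0\le1/2$. There is a finite mixture $\nu$ of spherical Gaussians such that*

$$D(1,\nu)=D_0\qquad\text{and}\qquad \operatorname{err}(v+\epsilon)\le\operatorname{err}(v)+\eta,\quad\epsilon\sim\nu .$$

*If $D_0<1/2$, the one sample p-value converges to $1$ in probability as $n\to\infty$.*

A pipeline that discards the data and returns fresh noise has discriminability 1/2. When $D_0<1/2$, maximizing discriminability prefers that pipeline to these nearly lossless measurements. This is compatible with Theorem 1 of [1], which bounds the Bayes error only from above.

#### III.C.3 Averaging over projections

Let $\bar D$ be the discriminability of the scalar measurements $\langle\theta,x\rangle$, averaged over a uniform direction $\theta$. Write $\delta_{ij}=|x_i-x_j|$.

**Proposition 7.** *We have*

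$$\bar D=\frac12+\frac1\pi\,\mathbb E\arcsin\frac{\delta_{13}^2-\delta_{12}^2}{\delta_{23}\sqrt{2\delta_{12}^2+2\delta_{13}^2-\delta_{23}^2}},$$

*where the ratio is read as zero if its denominator vanishes. For every signal and every noise distribution, $\bar D=1/2$ if $\lambda=0$ and $\bar D>1/2$ if $\lambda>0$. In the latter case, the permutation p-value of the corresponding sample average converges to $0$ in probability.*

This statistic uses the same Euclidean distance matrix as $\hat D$.

## IV Discussion

**Summary** Under additive noise, whether chance-level discriminability rules out signal depends on an exact match between the metric and the distribution of subject differences. We determined this match for all norms, and we determined the worst-case shortfall below 1/2 up to a universal factor. For integrable, full-dimensional signals in dimension at least two, regular nonlinear metrics offer nothing beyond increasing functions of norms. The sphericity assumption in [1] can be moved from $v$ to $v-v'$, and cannot be weakened further.

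**Next Steps** We have not optimized the constants in Theorem 1. Our noise distributions are multimodal, and we do not know whether log-concave noise can bring Euclidean discriminability below 1/2. Theorem 3 leaves open both signals without a first moment and nonlinear metrics on the line.

## V Appendix

### Proofs

A *norming functional* of a vector $u$ is a $\theta$ with $\|\theta\|_*=1$ and $\langle\theta,u\rangle=\|u\|$. We use the following standard facts about norms on $\mathbb R^d$ [13, 14].

- **(F1)** Every vector has a norming functional that is an extreme point of $B^*$. The extreme points span $\mathbb R^d$.
- **(F2)** The norm is differentiable at $u\ne0$ exactly when $u$ has a unique norming functional, which is then the gradient. These gradients are the exposed points of $B^*$, and they form a dense subset of the extreme points (Straszewicz).
- **(F3)** If the norm is differentiable at $u$ and $u_n\to u$, then any norming functionals of $u_n$ converge to the gradient at $u$.
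- **(F4)** The points of differentiability form a dense $G_\delta$ set (Mazur).

***Proof of Lemma 1.*** Let $\gamma_\sigma$ be the centered Gaussian law with covariance $\sigma^2$ times the identity. Conditionally on $V=0$, the mean of $H(\Delta)$ is $1/2$ by exchangeability. On $V\ne0$, we have $\Delta\to\delta(\lambda v,\lambda v')>0$ as $\sigma\to0$. Hence

$$D(\lambda,\gamma_\sigma)\to\tfrac12+\tfrac12\mathbb P(V\ne0)>\tfrac12. \tag{5}$$

For small $\sigma$, apply the intermediate value theorem to the polynomial $t\mapsto D(\lambda,(1-t)\nu+t\gamma_\sigma)$. □

***Proof of Lemma 2.*** Write $\epsilon_t=c_{I_t}+\lambda\zeta_t$ for $t=1,2,3$, as in (4). Let $D_{ijk}$ be the mean of $H(\Delta)$ given $(I_1,I_2,I_3)=(i,j,k)$, so that $D=\frac1{27}\sum D_{ijk}$. Fix $L$ and let $\lambda\downarrow0$. In each of the four cases below, $\Delta$ or $\Delta/\lambda$ has an almost surely nonzero limit, so bounded convergence applies. Admissibility makes the cases exhaustive.

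*Case (1): $\delta(c_i,c_j)\ne\delta(c_i,c_k)$.* Here $\Delta\to\delta(c_i,c_k)-\delta(c_i,c_j)$. Therefore $D_{ijk}+D_{ikj}\to1$.

*Case (2): $j=k\ne i$.* By differentiability,

$$\Delta/\lambda\to\langle b(c_i,c_j),\,v'+\zeta_3-v-\zeta_2\rangle .$$

The limit is symmetric, and it has no atoms because of its Gaussian part. Therefore $D_{ijj}\to1/2$.

*Case (3): $i=j=k$.* With $N$ the tangent norm at $c_i$,

$$\Delta/\lambda\to N(V+\zeta_1-\zeta_3)-N(\zeta_1-\zeta_2).$$

The limit has no atoms, since $\zeta_3$ has a density. For $L\ge1$, it differs from

$$L\,N(w_i)\big(|U_1-U_3|-|U_1-U_2|\big)$$

by at most $N(V)+N(G_1-G_3)+N(G_1-G_2)$. Therefore

$$\limsup_{L\to\infty}\lim_{\lambda\downarrow0}D_{iii}\le\mathbb P(|U_1-U_3|\ge|U_1-U_2|)=\frac{1+\tau}2 .$$

*Case (4): $(i,j,k)$ is $(0,1,2)$ or $(0,2,1)$.* For the first triple,

$$\Delta/\lambda\to\langle e,v+\zeta_1\rangle+\langle b_2,v'+\zeta_3\rangle-\langle b_1,v+\zeta_2\rangle=Z-s+\Gamma/L .$$

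The terms containing $U_1,U_2,U_3$ vanish by the choice of $w_0,w_1,w_2$. The variable $\Gamma$ is a nondegenerate Gaussian, independent of $(v,v')$ and not depending on $L$. For the second triple, similarly,

$$\Delta/\lambda\to s-\big[\langle b_2,v\rangle-\langle b_1,v'\rangle+\langle e,v\rangle\big]+\Gamma'/L .$$

Exchanging $v$ and $v'$ shows that the bracket has the law of $Z'$. Since $s$ is not an atom,

$$\lim_{L\to\infty}\lim_{\lambda\downarrow0}(D_{012}+D_{021})=1+\mathbb P(Z>s)-\mathbb P(Z'>s).$$

Summing over the 27 triples proves the lemma. □

To apply Lemma 2 to a norm that is not smooth, we need a supply of admissible triangles.

**Lemma A.** *Let $\theta,\theta'$ be linearly independent extreme points of $B^*$. There are admissible triangles $(0,c_1,c_2)$ for which $b_1$ is arbitrarily close to $\theta$ and $b_2$ is arbitrarily close to one of $\pm\theta'$.*

*Proof.* By (F2), we may assume that $\theta,\theta'$ are the gradients of the norm at points $p,p'$ of its unit sphere $S$.

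We first arrange that $\|p-p'\|\ne1$. Changing the signs of $p'$ and $\theta'$ if necessary achieves this, unless $\|p-p'\|=\|p+p'\|=1$. In that case $\langle\theta,p'\rangle=\langle\theta',p\rangle=0$, and the segment from $p-p'$ to $p+p'$ lies in $S$. A norming functional of the interior point $\tilde p=p-p'/2$ must equal $1$ on the whole segment, so it is $\theta$. Also,

$$\|\tilde p-p'\|\ge|\langle\theta',\tilde p-p'\rangle|=3/2 .$$

We may thus replace $p$ by $\tilde p$.

Let $O$ be a small open neighborhood of $(p,p')$ in $S\times S$ on which $\|c_1-c_2\|\notin\{0,1\}$. We claim that $(c_1,c_2)\mapsto c_1-c_2$ is an open map from $O$ to $\mathbb R^d$. Choose $u,u'$ with

$$\langle\theta,u\rangle=\langle\theta',u'\rangle=1,\qquad \langle\theta,u'\rangle=\langle\theta',u\rangle=0 .$$

For $(c_1,c_2)\in O$ and small $h\in\mathbb R^d$, consider

$$T(t,t')=\big(t+1-\|c_1+h+tu+t'u'\|,\ \ t'+1-\|c_2+tu+t'u'\|\big).$$

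By (F3), the function $\|\cdot\|-\langle\theta,\cdot\rangle$ has arbitrarily small Lipschitz constant near $p$, and likewise for $\theta'$ near $p'$. If $O$ and $h$ are small, $T$ is therefore a $1/2$-contraction near the origin in the maximum norm. It moves the origin by at most $\|h\|$, so it has a fixed point of size at most $2\|h\|$. The fixed point gives a pair in $S\times S$ whose difference is $c_1-c_2+h$ and which tends to $(c_1,c_2)$ as $h\to0$. This proves the claim.

Let $R$ be the set of points of differentiability. It is a cone, so $R\cap S$ is a dense $G_\delta$ in $S$ by (F4). By the claim, the pairs with $c_1-c_2\in R$ form a dense $G_\delta$ in $O$. Baire's theorem gives pairs arbitrarily near $(p,p')$ with $c_1$, $c_2$ and $c_1-c_2$ all in $R$. These triangles are admissible, and (F3) gives the convergence of the gradients. □

***Proof of Theorem 1.*** Scaling signal and noise together leaves $D$ unchanged. The infimum is therefore independent of $\lambda>0$, also within Gaussian mixtures.

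*Lower bound.* Take $\lambda=1$ and put $A=\epsilon_1-\epsilon_2$, $B=\epsilon_1-\epsilon_3$. Exchanging $\epsilon_2$ and $\epsilon_3$ gives

$$2D=\mathbb E\big[H(\|B+V\|-\|A\|)+H(\|A+V\|-\|B\|)\big]. \tag{6}$$

Fix $A$ and $B$, with extreme norming functionals $\theta_A$ and $\theta_B$. Put $s=\|A\|-\|B\|$ and $r=\|A\|+\|B\|$. From $\|B+V\|\ge\big|\|B\|+\langle\theta_B,V\rangle\big|$ we obtain

$$H(\|B+V\|-\|A\|)\ge H(\langle\theta_B,V\rangle-s)+\mathbb I\{\langle\theta_B,V\rangle<-r\}.$$

The same holds with $A,B$ exchanged and $s$ replaced by $-s$.

Let $F_\theta(s)=\mathbb EH(\langle\theta,V\rangle-s)$. Symmetry of $V$ gives $F_\theta(-s)=1-F_\theta(s)$, and (2) gives $|F_{\theta_A}-F_{\theta_B}|\le\alpha$. The conditional mean of the bracket in (6) is thus at least

$$1-\alpha+\mathbb P(\langle\theta_A,V\rangle>r)+\mathbb P(\langle\theta_B,V\rangle>r).$$

This proves $D\ge(1-\alpha)/2$.

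If $\alpha=0$, let $W$ have the common law of the extreme projections and be independent of the noise. Then

$$D\ge\tfrac12+\mathbb P(W>\|A\|+\|B\|).$$

The variable $W$ is symmetric, and it is not identically zero by (F1). The three noise terms fall in a common ball of any prescribed radius with positive probability. Hence $D>1/2$, and the norm is faithful.

*Upper bound.* For Gaussian $\nu$, bounded convergence gives $D(\lambda,\nu)\to1/2$ as $\lambda\downarrow0$. This settles the case $\alpha=0$.

Otherwise, fix $0<\alpha'<\alpha$. By right continuity, there are extreme points $\theta,\theta'$ and a number $s$, not an atom of either projection, such that

$$\mathbb P(\langle\theta,V\rangle>s)-\mathbb P(\langle\theta',V\rangle>s)>\alpha'.$$

Symmetry of $V$ excludes $\theta'=\pm\theta$, so the two are linearly independent. By Lemma A and symmetry, the inequality persists with $\theta,\theta'$ replaced by $b_1,b_2$ for some admissible triangle. Increasing $s$ slightly, we may assume that it is an atom of neither new projection.

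For a norm, $a(c_0,c_j)=-b_j$, so (3) becomes

$$Z=-\langle b_2,V\rangle,\qquad Z'=-\langle b_1,V\rangle .$$

By symmetry again,

$$\mathbb P(Z>s)-\mathbb P(Z'>s)<-\alpha'. \tag{7}$$

Lemma 2 with Gaussian $U$ gives a mixture of three Gaussians with $D<1/2-\alpha'/27$. Let $\alpha'\uparrow\alpha$. By Lemma 1, the norm is not faithful. □

***Proof of Corollary 2.*** For a smooth norm, every $\theta$ with $\|\theta\|_*=1$ is a gradient and hence an extreme point. Thus $\alpha=0$ says that $\langle\xi,V\rangle$ has the law of $\|\xi\|_*W$ for a fixed variable $W$. This is part 1.

Taking variances gives $2\xi^T\Sigma\xi=\|\xi\|_*^2\,\mathbb EW^2$ with $\mathbb EW^2>0$. This identifies the norm, and part 2 follows from part 1.

For part 3, put $q=p/(p-1)$. The Lisitsky–Zastavnyi theorem [9, 10] states that if $q>2$, $d\ge3$, $f$ is continuous and $f(\|\cdot\|_q)$ is positive definite on $\mathbb R^d$, then $f$ is constant. For $1<p<2$, faithfulness would therefore force $V=0$. For $p>2$, the stable signal has $\mathbb Ee^{i\langle\xi,V\rangle}=\exp(-c\|\xi\|_q^q)$.

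For part 4, the extreme points of the dual balls are the sign vectors and the signed coordinate vectors, respectively. If $v$ has independent coordinates, those of $V$ are independent and symmetric. □

***Proof of Theorem 3.*** Strictly increasing transformations of $\delta$ do not change $D$. Sufficiency therefore follows from Corollary 2, as does the reduction of the last assertion to the first. Suppose now that $\delta$ is regular and faithful.

*Step 1: equality of laws.* For any admissible triangle, Lemmas 1 and 2 give $\mathbb P(Z>s)\ge\mathbb P(Z'>s)$ for all but countably many $s$. The integral of the difference is $\mathbb E(Z-Z')=\mathbb E\langle e,V\rangle=0$. Hence $Z$ and $Z'$ have the same law.

*Step 2: a candidate norm.* Define

$$J(\xi)=\mathbb E\log\cosh\langle\xi,V\rangle,\qquad m(\xi)=\nabla J(\xi)=\mathbb E\big[V\tanh\langle\xi,V\rangle\big].$$

Since $\mathbb E|V|<\infty$, the function $J$ is finite, even, convex and $C^1$. It vanishes at $0$. It tends to infinity along every ray, because $v$ is not supported on a hyperplane. Thus $\{J\le1\}$ is the dual unit ball of a norm $\|\cdot\|$.

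Let $\|\xi\|_*=1$. For $\|\xi'\|_*\le1$, convexity gives

$$\langle\xi'-\xi,m(\xi)\rangle\le J(\xi')-1\le0 .$$

So $\xi$ is a norming functional of $m(\xi)$. Taking $\xi'=0$ shows that $m(\xi)\ne0$. Write

$$\beta(x,y)=b(x,y)/\|b(x,y)\|_* .$$

*Step 3: a differential equation.* Fix $x\ne y$, and abbreviate $b=b(x,y)$ and $\beta=\beta(x,y)$. Let $M$ be the matrix with entries $M_{ij}=\partial^2\delta/\partial x_i\partial y_j$ at $(x,y)$. Take a nonzero $w\perp b$. By (R2), there is a $C^1$ curve with

$$z(0)=y,\qquad z'(0)=w,\qquad \delta(x,z(t))=\delta(x,y).$$

For small $t\ne0$, we have $0<\delta(y,z(t))<\delta(x,y)$, so the triangle $(x,y,z(t))$ is admissible. Its variables (3) satisfy

$$Z_t-Z'_t=\langle e_t,V\rangle,\qquad e_t=a(x,z(t))-a(x,y)=tMw+o(t).$$

Both variables converge to $-\langle b,V\rangle$ as $t\to0$. With $\rho=1/\|b\|_*$, Step 1 gives

$$\mathbb E\,\frac{\log\cosh(\rho Z_t)-\log\cosh(\rho Z'_t)}{t}=0 .$$

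The quotient is bounded by a constant times $|V|$. The mean value theorem and dominated convergence yield $\langle Mw,m(\beta)\rangle=0$. This holds for all $w\perp b$, so

$$M^Tm(\beta)\ \text{ is a scalar multiple of }\ b. \tag{8}$$

The vector $M^Tm(\beta)$ is the derivative of $b(\cdot,y)$ at $x$ in the direction $m(\beta)$.

*Step 4: the integral curves are straight.* Fix $y$, and consider the continuous vector field $X(x)=m(\beta(x,y))$ on $\mathbb R^d\setminus\{y\}$. By Peano's theorem, an integral curve passes through every point. Along any such curve, (8) shows that $b/|b|$ is constant. Hence $\beta$ and $X$ are constant along it, and

$$\beta(x+tX(x),y)=\beta(x,y) \tag{9}$$

for small $|t|$. Consider the largest interval around $0$ on which $x+tX(x)\ne y$. The set of $t$ in this interval satisfying (9) is closed by continuity. It is open by the same local argument, applied at $x+tX(x)$. So (9) holds on the whole interval.

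*Step 5: the lines pass through $y$.* Let $x\ne y$ be near $y$. Put

$$\xi=\beta(x,y),\qquad u=m(\xi)/\|m(\xi)\|,\qquad x^*=x+\langle\xi,y-x\rangle u .$$

Since $\langle\xi,u\rangle=\|u\|=1$, we have

$$\langle\xi,y-x^*\rangle=0,\qquad \|x^*-y\|\le2\|x-y\| .$$

If the line $x+\mathbb Ru$ missed $y$, then (9) would give $\beta(x^*,y)=\xi$. This contradicts (R3) when $x$ is sufficiently near $y$. So $y-x=tu$ for some $t$, and $t=\langle\xi,y-x\rangle>0$ by (R3).

It follows that $\xi$ is a norming functional of $y-x$. By (9), $\beta(\cdot,y)=\xi$ on the entire open ray from $y$ through $x$. These rays cover $\mathbb R^d\setminus\{y\}$. Since $y$ was arbitrary,

$$\beta(x,y)\text{ is a norming functional of }y-x\quad\text{for all }x\ne y. \tag{10}$$

*Step 6: integration.* Fix $x$ and $r>0$, and let $y(t)$ be a Lipschitz path with $\|y(t)-x\|=r$. By (10), the function $t\mapsto\langle\beta(x,y(t_0)),y(t)-x\rangle$ is maximal at $t_0$. Hence $\delta(x,y(t))$ has derivative zero wherever the path is differentiable, and so it is constant. For $d\ge2$, any two points of a sphere are joined by such a path. Therefore

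$$\delta(x,y)=f(x,\|x-y\|)$$

for some function $f$.

Symmetry of $\delta$ gives $f(x,r)=f(y,r)$ whenever $\|x-y\|=r$. Spheres are connected, so two points at distance at most $2r$ have a common point at distance exactly $r$. Any two points are thus joined by a chain of steps of length $r$, and $f$ does not depend on $x$.

Finally, for $\|u\|=1$, the function $f(r)=\delta(0,ru)$ is $C^2$ on $(0,\infty)$, and (10) gives $f'(r)=\|b(0,ru)\|_*>0$. So $f$ is strictly increasing, and the norm $f^{-1}(\delta(0,\cdot))$ is smooth. It is faithful because $\delta$ is, and Corollary 2 completes the proof. □

***Proof of Theorem 4.*** Suppose that statement 3 holds. The norm $\max_i|\langle\theta_i,\cdot\rangle|$ has dual extreme points $\pm\theta_i$, so it is faithful by Theorem 1. Statement 2 clearly implies statement 1.

Suppose that statement 1 holds. Kirchheim's theorem [15] states that if $F$ is a Lipschitz map from $\mathbb R^d$ to a metric space, then for almost every $c$ there is a seminorm $N$ with

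$$\operatorname{dist}(F(c+u),F(c+w))=N(u-w)+o(|u|+|w|).$$

Apply it to the nearest-point projection onto a closed ball where the bi-Lipschitz bounds hold, viewed as a map into $(\mathbb R^d,\delta)$. Take $c$ in the interior of that ball. The lower Lipschitz bound makes $N$ a norm, so $N$ is a tangent norm at $c$.

Suppose that $N$ has positive anisotropy. Theorem 1 gives Gaussian mixture noise $\epsilon$ for which the discriminability of $v+\epsilon$ under $N$ is below $1/2$. Under $\delta$, with signal strength $\lambda\downarrow0$ and noise $c+\lambda\epsilon$,

$$\Delta/\lambda\to N(V+\epsilon_1-\epsilon_3)-N(\epsilon_1-\epsilon_2).$$

The limit is almost surely nonzero. Hence $D<1/2$ for small $\lambda$, contradicting Lemma 1. So $N$ has zero anisotropy, and (F1) supplies the basis in statement 3. □

***Proof of Corollary 5.*** Let $g'(x)$ be the Jacobian matrix. The metric has tangent norm $|g'(x)\,\cdot|$ at $x$, and

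$$b(x,y)=g'(y)^T(g(y)-g(x))/\delta(x,y)\ne0 .$$

As $x\to y$,

$$\delta(x,y)\,\langle b(x,y),y-x\rangle=|g'(y)(y-x)|^2+o(|y-x|^2).$$

The metric is therefore regular.

If it is faithful, Theorem 3 makes it translation invariant, so $|g'(x)u|$ does not depend on $x$. With $A=g'(0)$, the map $g\circ A^{-1}$ is then a $C^2$ local isometry of Euclidean space, and hence is affine. For affine $g$, apply Corollary 2 to the signal $Av$. □

***Proof of Theorem 6.*** Choose $0<\alpha'<\alpha$ with $1/2-\alpha'/27<D_0$, and take the triangle and the number $s$ from (7). Let $U$ be uniform on $\{1,\dots,K\}$, so that $\tau\le2/K$. Fix $K$ so large that

$$\frac12-\frac{\alpha'}{27}+\frac\tau{18}<D_0 .$$

Divide signal and noise by $\lambda$. The signal becomes $v$, and the noise (4) becomes

$$c_I/\lambda+q_I+LUw_I+G/L .$$

Its law is a mixture of $3K$ spherical Gaussians with standard deviation $1/L$. For every large $L$, we can choose $\lambda$ so small that the centers are at least $L$ apart and, by Lemma 2, $D<D_0$. By (5) and translation invariance, a single component has $D>1/2$ when $L$ is large. Moving weight continuously onto that component gives a mixture with the same centers and $D=D_0$.

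Given $x=v+\epsilon$, let $\hat v$ be $x$ minus the nearest center. Then $\hat v=v+G/L$ whenever $|v+G/L|<L/2$. So $\hat v\to v$ in probability as $L\to\infty$, whatever the weights are. By density of continuous functions in $L^1$, there is a continuous $\psi:\mathbb R^d\to[0,1]$ with

$$\mathbb E|\psi(v)-Y|\le\operatorname{err}(v)+\eta/2 .$$

The rule that predicts $1$ with probability $\psi(\hat v)$ cannot beat the Bayes rule. Hence, for large $L$,

$$\operatorname{err}(x)\le\mathbb E|\psi(\hat v)-Y|\le\operatorname{err}(v)+\eta .$$

It remains to treat the test. Let $\hat D^\pi$ be the estimate after permutation, and condition on the permutations. Replacing all data of one original subject changes $\hat D^\pi$ by at most $3/n$. The Efron–Stein inequality then bounds its conditional variance by $9/(2n)$.

A term that involves three different original subjects has mean $1/2$, and the expected fraction of other terms is $O(1/n)$. Thus $\hat D^\pi\to1/2$ in probability. The same variance bound, without permuting, gives $\hat D\to D_0$. If $D_0<1/2$, the expected p-value $\mathbb P(\hat D^\pi\ge\hat D)$ tends to $1$, and so the p-value tends to $1$ in probability. □

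***Proof of Proposition 7.*** Put $u=x_2-x_3$ and $w=2x_1-x_2-x_3$. Then

$$\langle\theta,x_1-x_3\rangle^2-\langle\theta,x_1-x_2\rangle^2=\langle\theta,u\rangle\langle\theta,w\rangle .$$

For nonzero $u,w$ and uniform $\theta$, the product is positive with probability $1-\angle(u,w)/\pi$ and is almost surely nonzero [11, 12]. If $u$ or $w$ vanishes, every projection gives a tie. The formula now follows from

$$\langle u,w\rangle=\delta_{13}^2-\delta_{12}^2,\qquad |u|=\delta_{23},\qquad |w|^2=2\delta_{12}^2+2\delta_{13}^2-\delta_{23}^2 .$$

For $\lambda=0$, exchangeability gives $\bar D=1/2$. For almost every $\theta$, the scalar signal $\langle\theta,v\rangle$ is non-constant. Theorem 1 with $d=1$ therefore gives $\bar D>1/2$ for $\lambda>0$.

The averaged kernel takes values in $[0,1]$ and has mean $1/2$ on i.i.d. triples. The argument for the test in Theorem 6 thus applies to it. The permuted estimate tends to $1/2$ and the observed estimate tends to $\bar D>1/2$, so the p-value tends to $0$ in probability. □

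## A Bibliography

[1] S. Wang, Z. Yang, X.-N. Zuo, M. Milham, C. Craddock, G. Kiar, W. Gray Roncal, E. Bridgeford, Consortium for Reliability and Reproducibility, C. E. Priebe, and J. T. Vogelstein, "Optimal decisions for discovery science via maximizing discriminability: Applications in neuroimaging," manuscript, 2016.

[2] E. W. Bridgeford *et al.*, "Eliminating accidental deviations to minimize generalization error and maximize replicability: Applications in connectomics and genomics," *PLoS Computational Biology*, vol. 17, e1009279, 2021.

[3] Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein, and B. Caffo, "Statistical analysis of data repeatability measures," arXiv:2005.11911.

[4] M. L. Rizzo and G. J. Székely, "DISCO analysis: A nonparametric extension of analysis of variance," *Annals of Applied Statistics*, vol. 4, pp. 1034–1055, 2010.

[5] R. Lyons, "Distance covariance in metric spaces," *Annals of Probability*, vol. 41, pp. 3284–3305, 2013.

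[6] N. Alon and R. Yuster, "The 123 theorem and its extensions," *Journal of Combinatorial Theory, Series A*, vol. 72, pp. 322–331, 1995.

[7] P. C. Bellec and T. Fritz, "Optimizing over iid distributions and the Beat the Average game," arXiv:2412.15179.

[8] M. L. Eaton, "On the projections of isotropic distributions," *Annals of Statistics*, vol. 9, pp. 391–400, 1981.

[9] A. Koldobsky, "Positive definite functions and multidimensional versions of random variables," arXiv:0903.1433.

[10] V. P. Zastavnyi, "Positive definite functions depending on the norm," *Russian Journal of Mathematical Physics*, vol. 1, pp. 511–522, 1993.

[11] J. C. Escanciano, "A consistent diagnostic test for regression models using projections," *Econometric Theory*, vol. 22, pp. 1030–1051, 2006.

[12] I. Kim, S. Balakrishnan, and L. Wasserman, "Robust multivariate nonparametric tests via projection-averaging," arXiv:1803.00715.

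[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[14] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Springer, 1993.

[15] B. Kirchheim, "Rectifiable metric spaces: Local structure and regularity of the Hausdorff measure," *Proceedings of the American Mathematical Society*, vol. 121, pp. 113–123, 1994.
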